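# Deep Sign Networks in Low Dimensions are Lasso Models: A Proof Without Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Zeger and Pilanci: on 1-D data, weight-regularized training of a rectangular sign network of any depth $L\ge 3$ is equivalent to a Lasso problem whose features are the binary vectors with at most $m_1$ switches, where $m_1$ is the first-layer width. The original proof dualizes twice and tracks hyperplane arrangements through the layers. Ours converts networks and Lasso vectors directly into each other, using a count of switches, one telescoping sum, and the inequality $2|ab|\le a^2+b^2$. It is self-contained and gives explicit reconstructions in both directions. It requires neither equal widths nor a convex loss. The theorems for tree networks and for 2-D data follow in a few more lines.

## 1 Introduction

A neuron with sign activation reports only which side of a threshold its input lies on. Networks of such neurons are cheap to evaluate, but their gradients carry no information about the hidden weights. This makes exact convex descriptions of their training problems useful.

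Zeger and Pilanci [1] found such a description for 1-D data. It is the Lasso problem

$$\min_{\mathbf z}\; P(\mathbf z),\qquad P(\mathbf z)=\tfrac12\|\mathbf A\mathbf z-\mathbf y\|_2^2+\beta\|\mathbf z\|_1, \tag{1}$$

with $\beta>0$. The columns $\mathbf A_j$ of $\mathbf A$ are the *features*, and together they form the *dictionary*. The main theorem of [1] (Theorem 3.4 there) says that for rectangular networks with three or more layers, the dictionary consists of the binary vectors that change value at most $m_1$ times. In particular, it does not depend on the depth.

This paper proves that theorem by comparing the two objectives directly. Every network gives a Lasso vector with the same fit and no larger penalty. Every Lasso vector that is sparse enough gives a network with the same fit and the same penalty.

### 1.1 Contributions

1. An elementary proof of the main theorem of [1] at full strength, with both reconstructions (Theorem 3.1). The entire proof is Appendix C.1, and it invokes no outside result.
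2. The same proof covers arbitrary widths after the first layer. It also gives the optimal value for any loss and any number of parallel units, and shows that the hypothesis on this number is sharp (Corollary 3.3).
3. Short proofs of the Lasso equivalences in [1] for tree networks (Theorem 3.4) and for 2-D data (Theorem 3.5).

### 1.2 Related Work

The closest work is [1], whose sign-activation theorems also appear in the earlier preprint [2]. Its proof follows the duality method that Ergen et al. [3] developed for threshold networks. Recent work on spiking networks [4] also uses that method. We know of no earlier proof of the theorem that avoids duality. Our individual ingredients, however, are known, and they come from two lines of work.

First, it is well known that a quadratic penalty on two factors acts as an $l_1$ penalty on their product [5, 6, 7]. This fact is used in [1, 3] as well. The view of a network as an $l_1$-penalized linear model over all possible hidden units goes back at least to Bengio et al. [8].

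Second, the later layers of a threshold network create no new breakpoints. This was observed by Khalife, Cheng and Basu [9], and it underlies [10, Theorem 1] and [1, Proposition E.17]. Writing a step function as a sum of its jumps is classical; see [9] for threshold networks. Copying a feature through surplus layers is done in [1, Proposition E.18]. Shrinking the inner weights is done in [1, Remark C.2] and [4, Lemma 3.1].

Our contribution is to show that these facts already prove the theorem. The dual and bidual problems, the recursive arrangement sets, and the parity arguments of [1] can all be dropped. Appendix A compares the two proofs step by step.

## 2 Preliminaries

### 2.1 Notation and assumptions

Write $[n]=\{1,\dots,n\}$, let $\mathbf e_j$ be the $j$th standard basis vector, and let $\|\mathbf z\|_0$ count the nonzero entries of $\mathbf z$. The activation is $\sigma(t)=1$ for $t\ge0$ and $\sigma(t)=-1$ for $t<0$, applied entrywise.

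Except in the results on 2-D data, the samples are real numbers $x_1>\dots>x_N$. The targets are $\mathbf y\in\mathbb R^N$. For a function $g$, the vector of its values on the samples is $g(\mathbf X)\in\mathbb R^N$.

A vector $\mathbf h\in\{-1,1\}^N$ *switches* at $n\in[N-1]$ if $h_n\ne h_{n+1}$. The *switching set* $\mathbf H^{(m)}$ consists of those $\mathbf h$ with $h_1=1$ and at most $m$ switches. Thus $\pm\mathbf H^{(m)}$ is the set of all sign vectors with at most $m$ switches.

### 2.2 Neural net architectures

We use the networks of [1], with the last amplitude of each unit written separately. An $L$-layer network is

$$f_L(x;\theta)=\sum_{i=1}^{m_L}\alpha_i\,s_i\,g_i(x), \tag{2}$$

where each *unit* $g_i$ takes values in $\{-1,1\}$ and has its own parameters. The coefficients $\alpha_i\in\mathbb R$ and amplitudes $s_i\in\mathbb R$ are the *outer weights*.

**Parallel networks**: Fix positive widths $m_l$, where $m_0$ is the input dimension and $m_{L-1}=1$. Omitting the index $i$, a unit starts from $\mathbf u^{(0)}=x$ and computes

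$$\mathbf u^{(l)}=\sigma\big(\mathbf u^{(l-1)}\mathbf W^{(l)}+\mathbf b^{(l)}\big)\,\mathrm{Diag}(\mathbf s^{(l)})\quad(l\in[L-2]),\qquad g(x)=\sigma\big(\mathbf u^{(L-2)}\mathbf W^{(L-1)}+\mathbf b^{(L-1)}\big).$$

Here $\mathbf W^{(l)}\in\mathbb R^{m_{l-1}\times m_l}$ and $\mathbf s^{(l)}\in\mathbb R^{m_l}$ are the *inner weights*, and $\mathbf b^{(l)}\in\mathbb R^{1\times m_l}$ are the biases. The network is *rectangular* if $m_1=\dots=m_{L-2}$. Tree networks are defined in Appendix B.

### 2.3 Training problem

All weights are penalized, and biases are not. If $R(\theta)$ denotes the sum of squares of all inner weights, the *training problem* is

$$\inf_\theta\; F(\theta)+\tfrac\beta2R(\theta),\qquad F(\theta)=\tfrac12\|f_L(\mathbf X;\theta)-\mathbf y\|_2^2+\tfrac\beta2\sum_{i=1}^{m_L}(\alpha_i^2+s_i^2). \tag{3}$$

**Lemma 2.1.** *For every $\theta$ and $\varepsilon>0$ there is a rescaling $\theta_\varepsilon$ with the same outer weights, the same functions $g_i$, and $R(\theta_\varepsilon)=\varepsilon^2R(\theta)$.*

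So the objective of (3) at $\theta_\varepsilon$ tends to $F(\theta)$ as $\varepsilon\to0$, and the value of (3) is $\inf F$. The infimum in (3) can be attained only with $R=0$, that is, by a constant network. For this reason [1, Remark C.2] defines optimality in the limit of vanishing inner weights. We use the same definition: $\theta$ is *optimal* if it minimizes $F$. This includes every exact minimizer of (3).

As in [1], two problems are *equivalent* if their optimal values agree and a solution of either yields a solution of the other.

## 3 Main Results

We begin with the main theorem of [1]. All proofs are in Appendix C.

**Theorem 3.1** ([1, Theorem 3.4]). *Consider a rectangular sign network of depth $L\ge3$ on 1-D data. Let $\mathbf z^*$ solve the Lasso problem (1) with dictionary $\mathbf H^{(m_1)}$. If $m_L\ge\|\mathbf z^*\|_0$, then the training problem (3) is equivalent to (1).*

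The proof never uses $m_1=\dots=m_{L-2}$, so the theorem holds for every parallel network with $L\ge3$. The effect of varying the widths is left to future work in [1]. We see that $m_2,\dots,m_{L-2}$ have no effect on the dictionary.

The following lemma identifies the outputs of a single unit.

**Lemma 3.2.** *In a parallel network of depth $L\ge3$ on 1-D data:*

*(a) every unit satisfies $g(\mathbf X)\in\pm\mathbf H^{(m_1)}$;*

*(b) every $\mathbf h\in\mathbf H^{(m_1)}$ equals $g(\mathbf X)$ for some unit $g$.*

Part (b) rests on the identity

$$h_k=\frac{h_1+h_N}{2}+\sum_{n=1}^{N-1}\frac{h_n-h_{n+1}}{2}\,\sigma(x_k-x_n),\qquad k\in[N]. \tag{4}$$

The sum has one nonzero term for each switch of $\mathbf h$, and the parameters of the unit can be read off from it.

**Example (reconstruction).** Let $m_1=2$ and $\mathbf A_j=(1,-1,-1,1)^T$. Identity (4) gives the unit

$$g(x)=\sigma\big(1+\sigma(x-x_1)-\sigma(x-x_3)\big).$$

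If $z_j^*=-4$, this unit receives the outer weights $\alpha=-2$ and $s=2$. Then $\alpha s=z_j^*$ and $\frac12(\alpha^2+s^2)=|z_j^*|$.

Because the proof uses no duality, it also applies when the loss is non-convex or there are too few units.

**Corollary 3.3.** *Consider a parallel network with $L\ge3$ and any $m_L$, and the dictionary $\mathbf H^{(m_1)}$. Replace the squared loss in (1) and (3) by any real-valued function of the fit. Then the value of (3) is*

$$\inf\{P(\mathbf z):\|\mathbf z\|_0\le m_L\}.$$

*For the squared loss, (1) and (3) have the same value if and only if some Lasso solution has at most $m_L$ nonzero entries.*

To treat another architecture, we only need to identify the outputs of its units. In a tree, the number of available switches multiplies at each layer.

**Theorem 3.4** ([1, Theorem 3.5]). *For a tree network of depth $L\ge3$, Theorem 3.1 holds with dictionary $\mathbf H^{(K)}$, where $K=m_2\cdots m_{L-1}$.*

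### 3.1 Sign networks on 2-D data

For networks without biases on the upper half plane, the angle of a sample plays the role of $x$.

**Theorem 3.5** ([1, Theorem 3.16]). *Let the samples be nonzero vectors in $\mathbb R^{1\times2}$ with angles $\pi>\varphi_1>\dots>\varphi_N>0$. Then Theorem 3.1 holds for every parallel network of depth $L\ge2$ whose biases are fixed at zero.*

When $L=2$ we have $m_1=m_{L-1}=1$, so the dictionary is $\mathbf H^{(1)}$.

## 4 Conclusion

The Lasso equivalence for deep sign networks follows from two facts. Up to sign, the outputs of a unit are exactly the features, and weight decay on the two outer weights charges the absolute value of their product. The second fact holds in every dimension. The first relies on the ordering of the data, and it is the step that would have to be replaced to obtain explicit dictionaries in higher dimensions.

## Appendix

## A Comparison to [1]

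The proof of the main theorem in [1] passes through sixteen lemmas and propositions, and one more lemma gives the explicit weights. The table shows what takes their place.

| Step in [1] | Here |
|---|---|
| Amplitude-distilled network and rescaled problem (D.2, D.3) | Lemma 2.1 and the second inequality in (5) |
| Fenchel dual, then bidual by Slater's condition (D.4, E.7) | The triangle inequality in (5) |
| Recursive hyperplane arrangement sets (E.2) | Not needed |
| Normalizing signs in every layer (E.3–E.5) | One sign $\delta_i$ at the output of each unit |
| Splitting switches into residue classes, and explicit weights by a parity computation (E.13, E.14, E.16, E.18, Lemma 3.12) | Identity (4), then copying one neuron |
| Bounding switches by induction on depth (E.15, E.17) | The same idea, without the induction |
| Matching the lower bound (E.8, E.9) | The chain (6) |

The main saving is in the lower bound. In [1], duality serves to show that no network has a smaller objective than the Lasso optimum. But the fit of a network is already a linear combination of features, so it suffices to collect like terms. Doing so also produces the map from optimal networks to Lasso solutions.

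## B Tree network definition

The following is the definition in [1, Appendix C.1], written recursively. A *tree unit of depth 2* is a function $\sigma(wx+b)$. For $l\ge2$, a *tree unit of depth $l+1$* is

$$g(x)=\sigma\Big(b+w\sum_{j=1}^{m_l}a_j\,t_j\,g^{(j)}(x)\Big),$$

where the *children* $g^{(j)}$ are tree units of depth $l$, each with its own parameters. A *tree network* is (2) with tree units of depth $L$. Its inner weights are all the weights $w$, coefficients $a_j$ and amplitudes $t_j$ inside the units.

## C Proofs

### C.1 Parallel networks

*Proof of Lemma 2.1.* Multiply all inner weights and the first-layer biases by $\varepsilon$, and all other biases by $\varepsilon^2$. The arguments of $\sigma$ are then multiplied by $\varepsilon$ in the first layer and by $\varepsilon^2$ in later layers, so no sign changes. $\square$

*Proof of Lemma 3.2.* (a) Each of the $m_1$ first-layer neurons $\sigma(wx+b)$ is monotone in $x$, so it switches at most once along the data. The unit is a function of these neurons, so it can switch only where one of them does.

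(b) Since $\sigma(x_k-x_n)$ is $1$ for $n\ge k$ and $-1$ for $n<k$, the sum in (4) telescopes to $\frac12(h_k-h_N)-\frac12(h_1-h_k)$. This proves (4). For each of the at most $m_1$ switches $n$ of $\mathbf h$, place the neuron $\sigma(x-x_n)$ in the first layer. Then (4) gives the weights and bias of a second-layer neuron whose argument at $x_k$ is $h_k$. Since $\sigma(\pm1)=\pm1$, this neuron outputs $h_k$, and one neuron in each later layer passes that value on with weight $1$ and bias $0$. Set all inner amplitudes to $1$, and all remaining weights and biases to $0$. $\square$

*Proof of Theorem 3.1.* **From a network to a vector.** Given $\theta$, use Lemma 3.2(a) to write $g_i(\mathbf X)=\delta_i\mathbf A_{j(i)}$ with $\delta_i=\pm1$. Put

$$\mathbf z(\theta)=\sum_{i=1}^{m_L}\delta_i\,\alpha_i s_i\,\mathbf e_{j(i)}.$$

Then $\mathbf A\mathbf z(\theta)=f_L(\mathbf X;\theta)$, and

$$\|\mathbf z(\theta)\|_1\le\sum_i|\alpha_is_i|\le\tfrac12\sum_i(\alpha_i^2+s_i^2). \tag{5}$$

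Hence $P(\mathbf z(\theta))\le F(\theta)$.

**From a vector to a network.** Given $\mathbf z$ with $\|\mathbf z\|_0\le m_L$, define $\theta(\mathbf z)$ as follows. For each $z_j\ne0$, take the unit with output $\mathbf A_j$ from Lemma 3.2(b), and give it the outer weights $s=\sqrt{|z_j|}$ and $\alpha=z_j/s$. Set all parameters of the remaining units to zero. The fit is $\mathbf A\mathbf z$, and $\frac12\sum_i(\alpha_i^2+s_i^2)=\|\mathbf z\|_1$. Hence $F(\theta(\mathbf z))=P(\mathbf z)$.

**Comparison.** For every $\theta$,

$$F(\theta(\mathbf z^*))=P(\mathbf z^*)\le P(\mathbf z(\theta))\le F(\theta). \tag{6}$$

So $\theta(\mathbf z^*)$ is optimal, and by Lemma 2.1 the value of (3) is $P(\mathbf z^*)$. Conversely, if $\theta$ is optimal, then the two ends of (6) are equal, so $\mathbf z(\theta)$ solves the Lasso problem. $\square$

### C.2 General losses and few units

*Proof of Corollary 3.3.* The maps $\mathbf z(\theta)$ and $\theta(\mathbf z)$ preserve the fit. So $P(\mathbf z(\theta))\le F(\theta)$ and $F(\theta(\mathbf z))=P(\mathbf z)$ hold for any loss. Since $\|\mathbf z(\theta)\|_0\le m_L$, the first claim follows.

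For the squared loss, $P$ is continuous and $P(\mathbf z)\ge\beta\|\mathbf z\|_1$, so $P$ attains its infimum on the closed set $\{\|\mathbf z\|_0\le m_L\}$. This infimum equals $\min P$ exactly when the set contains a Lasso solution. $\square$

### C.3 Tree networks

*Proof of Theorem 3.4.* The proof of Theorem 3.1 uses the architecture only through Lemmas 2.1 and 3.2. For Lemma 2.1, multiply the inner weights and the biases of depth-2 units by $\varepsilon$, and all other biases by $\varepsilon^3$. In place of Lemma 3.2, we show by induction that the outputs of tree units of depth $l$ form exactly the set $\pm\mathbf H^{(p)}$, where $p=m_2\cdots m_{l-1}$.

For $l=2$ we have $p=1$. Each unit is monotone, so it switches at most once. The units $\sigma(\pm(x-\tau))$, with $\tau$ not a sample, give all of $\pm\mathbf H^{(1)}$.

Assume the claim for depth $l$, and write $m=m_l$. A unit of depth $l+1$ switches only where one of its children does, hence at most $mp$ times.

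Conversely, let $\mathbf h\in\pm\mathbf H^{(mp)}$. Choose $1=n_0\le\dots\le n_m=N$ so that each range $n_{j-1}\le n<n_j$ contains at most $p$ switches of $\mathbf h$. Let $\mathbf h^{(j)}$ agree with $\mathbf h$ at the indices $n_{j-1},\dots,n_j$, and extend it to both sides by repeating its end values. Then $\mathbf h^{(j)}\in\pm\mathbf H^{(p)}$, so it is the output of a unit of depth $l$. The vectors $\mathbf h$ and $\sum_j\mathbf h^{(j)}$ have the same consecutive differences, so they differ by a constant $b$. Therefore $h_k=\sigma\big(b+\sum_j h^{(j)}_k\big)$ for all $k$, and $\mathbf h$ is the output of a unit of depth $l+1$. $\square$

### C.4 2-D data

*Proof of Theorem 3.5.* The rescaling in Lemma 2.1 keeps zero biases at zero, so it suffices to check the two parts of Lemma 3.2.

(a) A first-layer neuron $\sigma(\mathbf x\mathbf w)$ is constant if $\mathbf w=\mathbf 0$. Otherwise it equals $1$ exactly on a closed half circle of directions. In both cases it is monotone in the angle on $(0,\pi)$, so it switches at most once. As before, the unit switches at most $m_1$ times.

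(b) Let $\mathbf w_n=(-\sin\varphi_n,\cos\varphi_n)^T$. Since $|\varphi_k-\varphi_n|<\pi$, the $k$th sample $\mathbf x_k$ satisfies

$$\sigma(\mathbf x_k\mathbf w_n)=\sigma(\sin(\varphi_k-\varphi_n))=\sigma(\varphi_k-\varphi_n).$$

As $n$ ranges over $[N]$, these neurons give all of $\mathbf H^{(1)}$, which settles $L=2$.

For $L\ge3$, use these neurons in the construction of Lemma 3.2(b), with $\varphi$ in place of $x$. The only bias left is $c=(1+h_N)/2\in\{0,1\}$, in the second layer. Deleting it changes the argument of that neuron from $h_k$ to $h_k-c$. As in [1, Lemma E.14], $\sigma(h_k-c)=h_k$ because $\sigma(0)=1$. So the unit still outputs $\mathbf h$. $\square$
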